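\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{\Alph{alemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ad}{\ve{\alpha}^\top\ve{d}}

\title{Boosted Decoding: Many Targets for the Price of One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting combines $T$ language models into a weighted geometric mean. Speculative decoding of this ensemble seems to require a forward pass of all $T$ models at every verification step. We show that it does not. Suppose the models and a drafter are pairwise within $\kappa\le 1$ at every context, in an $f$-divergence locally equivalent to Kullback-Leibler. Then $L$ tokens can be sampled \emph{exactly} from the ensemble with $O(\kappa L+T)$ expected passes, counted over all $T$ models together. This is optimal, and the term $\kappa L$ is already necessary for a single model, even with lossy decoding. More generally, exact decoders using $c$ passes per token on the individual models yield an exact decoder for the ensemble using $c+O(\sqrt{c\kappa}+\kappa)$ passes per token, plus $O(T)$ in total. The constants do not depend on the weights, the vocabulary or the range of the logits. The proof writes a geometric mean as a mixture subject to vetoes, and uses queues to let one pass of one random model check all pending tokens without correlating them.
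\end{abstract}

\section{Introduction}

A forward pass of a large language model is often limited by the time needed to load its weights, so that scoring many tokens costs about as much as scoring one. \emph{Speculative decoding} (SD) exploits this by having a target model check, in one pass, many tokens proposed by a cheap drafter \citep{lev,chen}. \citet{tn} asked whether inference can be made faster and better at once. They give a boosting algorithm that combines $T$ pretrained models into a weighted geometric mean. Its training error is at most $\exp(-\sum_t\mu_t^2/6)$, where $\mu_t\in[0,1)$ is the edge of model $t$. They then transfer a version of this bound to \emph{mentored decoding}, a lossy form of SD. The transfer involves only two models, the drafter and the target, and for $T=2$ the bound always exceeds $0.71$. Boosting needs many models, and their paper ends by asking how to go beyond one drafter and one target.

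The obstacle is cost. The ensemble can be used as the target of SD, but then each verification takes $T$ passes, and boosting consumes the speed that speculation gained.

\noindent\textbf{Our paper} removes this factor $T$ without changing the output distribution. If the drafter and the $T$ models disagree by at most $\kappa$ per token (Assumption \ref{ass}), the optimal worst-case expected number of passes for $L$ tokens is
\[
\Theta(\kappa L+T),
\]
whereas using the ensemble as a single target takes $\Theta(T\kappa L+T)$. Thus each additional model costs $O(1)$ passes for the whole text. Without a drafter, $1+O(\sqrt\kappa)$ passes per token suffice on long texts, in place of $T$.

\noindent\textbf{On sampling a geometric mean}, we show that it is enough to let a random model propose and to let the others veto at suitable Poisson rates. The rates are linear in the ensemble weights, so the vetoes can be simulated by consulting random models. They are also of second order in the disagreement, so a single model can propose about $1/\kappa$ tokens at a time.

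\noindent\textbf{On sharing passes between tokens}, two difficulties remain. Logits are unbounded, so no small sample of models can certify that there is no veto. And if one random model is simply reused to judge many positions, their fates become correlated and the text has the wrong law. We solve both by giving each model a first-in first-out queue of pending checks, which can be reconstructed from a single pass of that model. A queueing inequality bounds the work lost to late vetoes.

\noindent\textbf{On optimality}, we show that $\Omega(\kappa L)$ passes are needed even for one target and even with total variation error $1/4$. Exactness requires $\Omega(T)$ passes, and this term disappears once a constant error is allowed.

\noindent\textbf{Organization.} Section \ref{sec-rel} reviews earlier work. Section \ref{sec-prob} defines the problem and introduces vetoes. Section \ref{sec-main} states the main results, and Section \ref{sec-alg} gives the algorithms. Sections \ref{sec-disc} and \ref{sec-conc} discuss scope and open questions. Longer proofs are in the Appendix.

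\section{Related Work}\label{sec-rel}

For a \textbf{single target}, \citet{sun} introduced block verification, which we use as a subroutine. Limits on the speed of SD, several of them in terms of entropy or KL divergence, are studied by \citet{yin}, \citet{kobus}, \citet{pank} and \citet{pan}. Mentored decoding originates with \citet{tt} and is solved at the token level by \citet{tn}. These works treat an evaluation of the target as one indivisible operation.

For \textbf{ensembles}, the closest work is that of \citet{fu25}, who use the members alternately as drafters and verifiers and prove that this is never slower than plain ensemble decoding. Each acceptance decision there uses the scores of all members. \citet{fu26} observe that an \emph{arithmetic} mean can be sampled with one pass per token, by calling a random member. That method does not give the geometric mean produced by boosting, and does not go below one pass per token. \citet{chan} approximate globally normalized ensembles by sequential Monte Carlo, and \citet{rowan} use an ensemble of drafters with one target.

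\textbf{Exact sampling from random evaluations} is a classical subject. We borrow Poisson thinning of a product of acceptance factors from \citet{beskos}, \citet{kapfer} and \citet{cornish}, and the word ``veto'' from the second of these. Our treatment of normalizers uses the geometric series behind the two-coin algorithm of \citet{gon}. The exponential Bernoulli race of \citet{dughmi} samples one softmax exactly from bounded noisy logits, at a cost polynomial in their range and in the number of outcomes. These methods need a priori bounds on the random terms and use fresh evaluations for each decision. \citet{angelino} use subsamples to guess MCMC decisions and roll back wrong guesses, but still pay for a full evaluation per decision. Our backlog estimate is the argument of \citet{kingman}. To our knowledge, the identity in Lemma \ref{lem-veto} and the sharing scheme of Algorithm \ref{alg} are new.

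\section{Boosted decoding}\label{sec-prob}

The vocabulary is $[n]=\{1,\dots,n\}$, $\Delta_n$ is the probability simplex, and $z_+=\max\{z,0\}$. The prompt is fixed and omitted. A \emph{model} $q$ maps every string $x$ to a distribution $q(\cdot|x)\in\Delta_n$ with positive coordinates. For a string $y$ we write $q(y|x)=\prod_i q(y_i|xy_{<i})$.

\subsection{The problem}

We are given \emph{targets} $q_1,\dots,q_T$ and weights $\ve\alpha\in\Delta_T$. Their \emph{ensemble} is the model
\begin{equation}\label{eq-ens}
\pi(j|x)=\frac{1}{Z(x)}\prod_{t=1}^T q_t(j|x)^{\alpha_t},
\end{equation}
where $Z(x)\in(0,1]$ is the normalizer. This is the form of the boosted model of \citet{tn}.

\begin{definition}
A \emph{call} submits one string $y$ to one target $t$ and returns $q_t(\cdot|u)$ for every prefix $u$ of $y$, including $y$. A \emph{decoder} is a randomized algorithm that accesses the targets through calls and outputs $L$ tokens. It is \emph{exact} if its output has law $\pi$ on $[n]^L$, and \emph{$\varepsilon$-mentored} if that law is within total variation $\varepsilon$ of $\pi$. Its \emph{cost} is its expected total number of calls.
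\end{definition}

A decoder may also have a \emph{drafter} $p$, which is a model that it evaluates for free. We measure disagreement by the symmetric $f$-divergence
\[
D_f(\ve u\|\ve v)=\sum_j\max\{u_j,v_j\}\cdot\max\{\ell_j^2,|\ell_j|^3\},\qquad \ell_j=\ln(u_j/v_j).
\]
When all $\ell_j$ are small, $D_f$ is about twice the KL divergence.

\begin{assumption}\label{ass}
The decoder knows $\kappa\in(0,1]$ such that $D_f(q_s(\cdot|x)\|q_t(\cdot|x))\le\kappa$ for all $s,t,x$.
\end{assumption}

We call the drafter \emph{$\kappa$-close} if also $D_f(q_t(\cdot|x)\|p(\cdot|x))\le\kappa$ for all $t,x$. These are moment conditions. They allow arbitrarily large likelihood ratios on sufficiently rare tokens.

\subsection{A geometric mean is a mixture with vetoes}

A \emph{trial} of length $b$ at context $x$ draws $s\sim\ve\alpha$, then $b$ tokens $y\sim q_s(\cdot|x)$, and an independent $\xi\sim\mathrm{Exp}(1)$. Its \emph{debt} is the vector $\ve d\in\mathbb R_+^T$ given by
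\begin{equation}\label{eq-debt}
d_t=\left(\ln\frac{q_s(y|x)}{q_t(y|x)}-\xi\right)_+ .
\end{equation}
Let each target $t$ cast an independent Poisson number of vetoes with mean $\alpha_td_t$. The trial escapes all vetoes with probability $e^{-\ad}$.

\begin{lemma}\label{lem-veto}
For any targets and any $y'\in[n]^b$,
\[
\E\big[\mathbf 1\{y=y'\}\,e^{-\ad}\big]=\prod_t q_t(y'|x)^{\alpha_t}.
\]
In particular, for $b=1$ a trial survives with probability $Z(x)$, and a surviving token has law $\pi(\cdot|x)$.
\end{lemma}

\begin{proof}
Put $Q_t=q_t(y'|x)$ and $g(u)=\prod_t\min\{u,Q_t\}^{\alpha_t}$. The function $g$ is continuous and piecewise smooth, and it increases from $g(0)=0$ to $\prod_tQ_t^{\alpha_t}$. Except at finitely many points,
\[
g'(u)=\frac{g(u)}u\sum_s\alpha_s\mathbf 1\{u<Q_s\},
\qquad
\frac{g(u)}u=\exp\Big(-\sum_t\alpha_t\big(\ln(u/Q_t)\big)_+\Big).
\]
Hence $\prod_tQ_t^{\alpha_t}=\sum_s\alpha_s\int_0^{Q_s}(g(u)/u)\,du$. Substituting $u=Q_se^{-\xi}$ gives the claim.
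\end{proof}

\subsection{Warmup: bounded logits}

When debts are bounded, vetoes can be simulated at once. The next result needs neither a drafter nor Assumption \ref{ass}. Let $\phi(z)=z-1+e^{-z}$. Then $\phi\ge0$ everywhere, and for $z\ge0$ we have $\E(z-\xi)_+=\phi(z)\le\min\{z,z^2/2\}$.

\begin{theorem}\label{thm-warm}
Suppose $q_t(\cdot|x)\propto\exp\ve h_t(x)$, with $\|\ve h_s(x)-\ve h_t(x)\|_\infty\le\delta$ for a known $\delta>0$ and all $s,t,x$. For every integer $m\ge1$, there is an exact decoder whose cost per token is at most
\[
m\,(1+\phi(2\delta))\,e^{\delta^2/(8m)}.
\]
This is $1+O(\delta^2)$ for $m=1$ and $\delta\le1$, and $O(1+\delta^3)$ for $m=\lceil\delta^2\rceil$.
\end{theorem}

\begin{proof}
Let $m=1$. In a trial of length one, all debts are at most $(2\delta-\xi)_+$. Draw a rate-one Poisson process on $[0,(2\delta-\xi)_+]$. For each point $U$, call an independent $t\sim\ve\alpha$ and veto if $U<d_t$. Repeat until a trial survives. By Lemma \ref{lem-veto} this is exact and costs $(1+\phi(2\delta))/Z$. With $\ve H=\sum_t\alpha_t\ve h_t$, Jensen's inequality and Hoeffding's lemma give
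\[
\ln\frac1Z=\sum_t\alpha_t\ln\sum_j\pi_je^{h_{tj}-H_j}\le\ln\sum_j\pi_j\sum_t\alpha_te^{h_{tj}-H_j}\le\frac{\delta^2}8 .
\]
For general $m$, use as targets the $m$-tuples of targets, with product weights and averaged logits. The ensemble and the bound $\delta$ are unchanged, one evaluation takes $m$ calls, and Hoeffding's bound becomes $\delta^2/(8m)$.
\end{proof}

This decoder makes at least one call per token, and its cost depends on the worst logit in the vocabulary. We now remove both limitations.

\section{Speculative decoding meets many targets}\label{sec-main}

\subsection{Main theorem}

\begin{theorem}\label{thm-main}
Let Assumption \ref{ass} hold. Suppose that, for every $b$ and from every context, $b$ tokens can be sampled exactly from any single target at cost at most $cb+c_0$, where $c\in[0,1]$ and $c_0\ge0$. Put $\rho=\max\{\kappa,\sqrt{c\kappa}\}$. Then the ensemble has an exact decoder of cost at most
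\begin{equation}\label{eq-main}
cL+C(1+c_0)(1+\rho L)+3T,
\end{equation}
where $C$ is a universal constant. In particular, there are exact decoders of cost
\begin{itemize}
\item[(I)] $(1+O(\sqrt\kappa))L+O(T)$ with no drafter;
\item[(II)] $O(\kappa L+T)$ with a $\kappa$-close drafter.
\end{itemize}
For $\varepsilon\in(0,1)$, there are $\varepsilon$-mentored decoders satisfying the same bounds with $T$ replaced by $O((1+\kappa L)/\varepsilon)$.
\end{theorem}

The proof is assembled in Section \ref{sec-alg}. The single-target decoders are used as black boxes. Part (I) takes plain autoregressive sampling, with $c=1$ and $c_0=0$. Part (II) takes the following one.

\begin{lemma}\label{lem-single}
With a $\kappa$-close drafter, block verification \citep{sun} samples $b$ tokens exactly from any single target at cost at most $2+3\kappa b/2$.
\end{lemma}

Proof in Appendix \ref{app-single}.

\subsection{Optimality}

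\begin{theorem}\label{thm-lower}
Fix $\kappa\in(0,1]$, $L$ and $T$. Consider the instances satisfying Assumption \ref{ass} with a $\kappa$-close drafter.
\begin{itemize}
\item[(i)] Let $n=2$ and $\kappa L\ge256$. A decoder that is $1/4$-mentored on all instances has cost at least $\kappa L/60$ on some instance whose targets are all equal.
\item[(ii)] Let $\ve\alpha$ be uniform and $n$ large enough in terms of $T$ and $\kappa$. A decoder that is exact on all instances has cost at least $T/2$ on some instance.
\end{itemize}
\end{theorem}

Proof in Appendix \ref{app-lower}. The decoders here are arbitrary: they may submit any strings and backtrack freely. Together with Theorem \ref{thm-main}, this determines the optimal cost in the worst case over vocabularies and weights. It is $\Theta(\kappa L+T)$ for exact decoders. For $1/4$-mentored decoders it is $\Theta(\kappa L)$ once $\kappa L\ge256$. In that range, part (i) also shows that a decoder that submits each of its strings to all targets must pay $T\kappa L/60$.

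\subsection{Consequence for boosting}

\citet{tn} consider a weighted sample of training contexts, each with a set of admissible next tokens. They scale each model's logits to $[-1,1]$ on the sample, compute edges $\mu_t$, and use \eqref{eq-ens} with $\alpha_t\propto\ln\frac{1+\mu_t}{1-\mu_t}$. Call a context an \emph{error} if the geometric mean of $\pi$ over its admissible tokens is no larger than that over the other tokens. Their boosting theorem bounds the weight of errors by $\exp(-\sum_t\mu_t^2/6)$. An exact decoder inherits this bound unchanged.

\begin{corollary}
Suppose all edges are at least $\gamma$, and take $T=\lceil6\gamma^{-2}\ln(1/\varepsilon)\rceil$, so that the ensemble has training error at most $\varepsilon$. Under Assumption \ref{ass} and with a $\kappa$-close drafter, it has an exact decoder of cost $O(1+\kappa L+\gamma^{-2}\ln(1/\varepsilon))$. If instead the scaled logits lie in $[-1,1]$ at all contexts, it has an exact decoder of cost less than $7$ per token.
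\end{corollary}

The second claim is Theorem \ref{thm-warm} with $\delta=2$ and $m=1$. In both cases, the cost per token on long texts does not depend on $\gamma$ or $\varepsilon$.

\section{Algorithms and related properties}\label{sec-alg}

Split the $L$ positions into $N$ consecutive blocks. The decoder has two parts: one proposes blocks together with debts, and the other simulates the vetoes.

\begin{definition}\label{def-prop}
A \emph{proposer} with parameters $(a,v,\Gamma)$ takes a string $x$ ending at a block boundary. Using fresh randomness, it returns a \emph{candidate}, which consists of a next block $y$ and some stored data. The candidate has a debt $\ve d\in\mathbb R_+^T$, where $d_t$ can be computed from the stored data and the outputs of target $t$ on the prefixes of $xy$. For every $x$ we require:
\begin{itemize}
\item[(P1)] as a function of $y'$, $\E[\mathbf 1\{y=y'\}e^{-\ad}]$ is proportional to $\pi(y'|x)$;
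\item[(P2)] $\E d_t\le a$ and $\E d_t^2\le v$ for every $t$;
\item[(P3)] the expected number of calls is at most $\Gamma$.
\end{itemize}
\end{definition}

The proposer does not compute $\ve d$, which would take $T$ calls.

\subsection{Proposing long blocks}

By Lemma \ref{lem-veto}, a trial of length $b$ gives $y$ the weight $\pi(y|x)\prod_{i\le b}Z(xy_{<i})$. To satisfy (P1) we must cancel these unknown normalizers. We use $1/Z=\sum_{k\ge0}(1-Z)^k$, and express $1-Z$ itself as a probability of escaping vetoes.

A \emph{probe} at context $x$ draws $s,s'\sim\ve\alpha$ independently and calls both targets. Let $\nu$ be the law of $(y,\xi)$ in a trial of length one with this $s$, let $\ve d$ be as in \eqref{eq-debt}, and put $m=\int d_{s'}\,d\nu$. We show in the Appendix that $m\le\kappa$. With probability $1-m/\kappa$ the probe \emph{aborts}. Otherwise it draws $(y,\xi)$ from the law with density $d_{s'}/m$ with respect to $\nu$, draws $V$ uniformly in $[0,1]$, and has debt $V\ve d$.

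The \emph{block proposer} runs a trial of length $b$, using the decoder of target $s$ to sample $y$ and one more call to record $q_s(y|x)$. At each context $xy_{<i}$, $i\in[b]$, it then runs $K_i$ independent probes, where the $K_i$ are independent and $\Pr[K_i=k]=(1-\kappa)\kappa^k$ for $k\ge0$. If any probe aborts, it starts again with a new trial. Otherwise it returns $y$, with debt equal to the sum of the debts of the trial and of all the probes.

\begin{lemma}\label{lem-block}
Under the hypotheses of Theorem \ref{thm-main}, suppose all blocks have length at most $b$, and $b\kappa\le\eta\le1/8$. Then the block proposer is a proposer with
\[
a=2\eta,\qquad v=5\eta,\qquad\Gamma=\frac{cb+c_0+2}{1-\eta}.
\]
\end{lemma}

Proof in Appendix \ref{app-block}.

\subsection{Sharing calls between blocks}

Algorithm \ref{alg} extends the text without waiting for debts to be settled. It keeps a stack of entries, numbered from the bottom. The \emph{current string} is the concatenation of their blocks. Entry $i$ has a \emph{residual} $\ve r_i\in\mathbb R_+^T$, the part of its debt not yet checked. In each round, the oldest $\lambda$ units of residual owed to \emph{every} target are checked, at an expected cost of only $\lambda$ calls.

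\begin{algorithm}[t]
\caption{\textsc{BoostedDecode}$(\lambda,D)$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a proposer, a rate $\lambda>0$, an integer $D\ge1$.
\STATE Start with an empty stack and repeat the following round.
\STATE \textbf{Step 1 (push).} If the stack has fewer than $N$ entries, push a candidate proposed from the current string, with residual equal to its debt. Otherwise push a \emph{blank}, which has no tokens and no debt.
\STATE \textbf{Step 2 (audit).} For each $t$, lay intervals of lengths $r_{1t},r_{2t},\dots$ end to end, starting at $0$. Draw a Poisson$(\lambda)$ number of independent pairs $(t,U)$, with $t\sim\ve\alpha$ and $U$ uniform in $[0,\lambda]$. For each pair, call $t$ on the current string, and veto entry $i$ if $U$ lies in the $i$-th interval of $t$. Reduce every $r_{it}$ by the length of the part of its interval inside $[0,\lambda]$. If there was a veto, pop the lowest vetoed entry and all entries above it.
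\STATE \textbf{Step 3 (final check).} If the stack has $N+D$ entries, call all $T$ targets. Veto each entry $i$ independently with probability $1-\exp(-\ve\alpha^\top\ve r_i)$, and set all residuals to zero. If there was no veto, \textbf{return} the current string. Otherwise pop as in Step 2.
\end{algorithmic}
\end{algorithm}

The residuals are never stored. The reduction applied to an entry depends only on that entry and those below it, and these stay in the stack as long as it does. So the current values $r_{1t},r_{2t},\dots$ are determined by the debts to $t$ of the current entries, the rounds at which they were pushed, and the rounds of past final checks. One call to $t$ on the current string reveals these debts, which is all that Steps 2 and 3 need. This is why the oldest debts are served first.

\begin{theorem}\label{thm-audit}
Take a proposer with parameters $(a,v,\Gamma)$ and $\lambda>a$. Suppose
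\[
\theta:=\frac{v}{2(\lambda-a)}<e^{-a},\qquad\text{and put}\quad\bar R=\frac{N}{e^{-a}-\theta}.
\]
Then Algorithm \ref{alg} is exact for every $D\ge1$. With $D=T$, its cost is at most
\[
(\Gamma+2\lambda+1)\bar R+(\lambda+1)T .
\]
The variant that returns the current string instead of performing the first final check is $(\theta\bar R/D)$-mentored, and its cost is at most $(\Gamma+2\lambda)\bar R+\lambda D$.
\end{theorem}

Proof in Appendix \ref{app-audit}.

\subsection{Proof of Theorem \ref{thm-main}}

\noindent\textbf{Case 1: $\rho\le1/8$.} Let $b_0=\lfloor1/(8\rho)\rfloor\ge1/(16\rho)$, $\eta=b_0\kappa$ and $N=\lceil L/b_0\rceil$. Then
\[
\eta\le1/8,\qquad c\eta\le\rho/8,\qquad N\le1+16\rho L .
\]
Use $N$ blocks of length at most $b=\lceil L/N\rceil\le b_0$, so that $Nb\le L+N$. Apply Lemma \ref{lem-block} and Theorem \ref{thm-audit} with $\lambda=1$. We get $\theta\le10\eta/3$ and $e^{-a}-\theta\ge1-16\eta/3\ge1/3$, so $\bar R\le(1+16\eta)N$. Since $(1+16\eta)/(1-\eta)\le1+20\eta$, the cost is at most
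\[
(1+20\eta)\,N(cb+c_0+5)+2T\le(1+20\eta)\big(cL+(c_0+6)N\big)+2T .
\]
This gives \eqref{eq-main}. Note also that $\theta\bar R\le10\eta N=O(1+\kappa L)$.

\medskip
\noindent\textbf{Case 2: $\rho>1/8$.} Use $N=L$, and let the proposer be a trial of length one with no probes. Lemma \ref{lem-veto} gives (P1). We may take $\Gamma=1$, $v=\kappa$ by Assumption \ref{ass}, and $a=\kappa/2$ by Lemma \ref{lem-mom} in the Appendix. With $\lambda=2$ we get $\theta\le\kappa/3$ and $\bar R\le4L$. The cost is at most $24L+3T\le192\rho L+3T$, and $\theta\bar R=O(\kappa L)$.

\medskip
In both cases, the choice $D=\lceil\theta\bar R/\varepsilon\rceil$ gives the mentored decoder. Part (II) follows from Lemma \ref{lem-single} with $c=\min\{1,3\kappa/2\}$ and $c_0=2$, using plain sampling when $3\kappa/2>1$. \qed

\section{Discussion}\label{sec-disc}

\paragraph{What is saved.} As in ordinary SD, we save forward passes and not arithmetic. For exact decoders this cannot be avoided: in the proof of Theorem \ref{thm-lower}(ii), each target must read the first $L-1$ output tokens with probability at least $1/2$. Our decoder lets a target read long stretches of text in a few passes. The drafter is not overused, since in part (II) it generates at most one block per verification, hence $O(L)$ tokens in expectation.

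\paragraph{Streaming.} Tokens become final at a final check. To release them earlier, apply part (II) to consecutive chunks of $\lceil T/\kappa\rceil$ tokens. Each chunk costs $O(T)$, so the cost per token remains $O(\kappa)$.

\paragraph{Quality and disagreement.} On any text $y$, the log-loss of the ensemble is smaller than the $\ve\alpha$-average log-loss of the targets by exactly $\sum_i\ln(1/Z(y_{<i}))$ \citep{heskes}. Lemma \ref{lem-veto} gives this gain an operational meaning: a trial at $x$ is vetoed with probability $1-Z(x)$, which is at most the gain at $x$.

\paragraph{The assumption.} Assumption \ref{ass} is uniform over contexts and targets, and the block proposer relies on it for exactness through the bound $m\le\kappa$. The proposer of Case 2 satisfies (P1) with no assumption. It also covers $\kappa>1$: taking $\lambda=\kappa/2+\kappa e^{\kappa/2}$ in Theorem \ref{thm-audit} gives cost $O(\kappa e^\kappa(L+T))$, so the cost per token on long texts is still independent of $T$.

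\section{Conclusion}\label{sec-conc}

Under a moment bound on disagreement, exact speculative decoding of a boosted ensemble has the same worst-case cost per token as that of one model, up to a universal constant. The number of models contributes only an additive term, which is necessary for exact decoding and unnecessary for mentored decoding. We have not optimized the constants. Two questions remain open: whether the uniform bound $\kappa$ can be replaced by an unknown average along the text, and what the optimal cost is when the disagreement is large.

\begin{thebibliography}{99}\small
\bibitem[Angelino et al.(2014)]{angelino} E. Angelino, E. Kohler, A. Waterland, M. Seltzer and R. Adams. Accelerating MCMC via parallel predictive prefetching. \emph{UAI}, 2014.
\bibitem[Beskos and Roberts(2005)]{beskos} A. Beskos and G. Roberts. Exact simulation of diffusions. \emph{Annals of Applied Probability}, 15, 2005.
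\bibitem[Chan et al.(2026)]{chan} R. S. M. Chan et al. Ensembling language models with sequential Monte Carlo. arXiv:2603.05432, 2026.
\bibitem[Chen et al.(2023)]{chen} C. Chen et al. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
\bibitem[Cornish et al.(2019)]{cornish} R. Cornish, P. Vanetti, A. Bouchard-C\^ot\'e, G. Deligiannidis and A. Doucet. Scalable Metropolis-Hastings for exact Bayesian inference with large datasets. \emph{ICML}, 2019.
\bibitem[Dughmi et al.(2017)]{dughmi} S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{STOC}, 2017.
\bibitem[Fu et al.(2025)]{fu25} J. Fu et al. Fast large language model collaborative decoding via speculation. \emph{ICML}, 2025.
\bibitem[Fu et al.(2026)]{fu26} J. Fu et al. Rethinking LLM ensembling from the perspective of mixture models. arXiv:2605.00419, 2026.
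\bibitem[Gon\c{c}alves et al.(2017)]{gon} F. Gon\c{c}alves, K. {\L}atuszy\'nski and G. Roberts. Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Brazilian Journal of Probability and Statistics}, 31, 2017.
\bibitem[Heskes(1998)]{heskes} T. Heskes. Selecting weighting factors in logarithmic opinion pools. \emph{NIPS 10}, 1998.
\bibitem[Kapfer and Krauth(2016)]{kapfer} S. Kapfer and W. Krauth. Cell-veto Monte Carlo algorithm for long-range systems. \emph{Physical Review E}, 94, 2016.
\bibitem[Kingman(1962)]{kingman} J. F. C. Kingman. Some inequalities for the queue GI/G/1. \emph{Biometrika}, 49, 1962.
\bibitem[Kobus and G\"und\"uz(2025)]{kobus} S. Kobus and D. G\"und\"uz. Speculative sampling via exponential races. arXiv:2504.15475, 2025.
\bibitem[Leviathan et al.(2023)]{lev} Y. Leviathan, M. Kalman and Y. Matias. Fast inference from transformers via speculative decoding. \emph{ICML}, 2023.
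\bibitem[Pan(2026)]{pan} T. Pan. The budget decides the drafter: cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.
\bibitem[Pankratov and Alistarh(2026)]{pank} S. Pankratov and D. Alistarh. Speculative decoding speed-of-light: optimal lower bounds via branching random walks. \emph{EACL}, 2026.
\bibitem[Rowan and Khisti(2026)]{rowan} J. Rowan and A. Khisti. Multiple importance sampling for guided speculative inference. arXiv:2610.33368, 2026.
\bibitem[Sun et al.(2024)]{sun} Z. Sun et al. Block verification accelerates speculative decoding. arXiv:2403.10444, 2024.
\bibitem[Tran-Thien(2023)]{tt} V. Tran-Thien. An optimal lossy variant of speculative decoding. \emph{Unsupervised Thoughts} (blog), 2023.
\bibitem[Tran-Thien and Nock(2026)]{tn} V. Tran-Thien and R. Nock. Mentored decoding: faster inference meets boosting. arXiv:2609.30474, 2026.
\bibitem[Yin et al.(2024)]{yin} M. Yin, M. Chen, K. Huang and M. Wang. A theoretical perspective for speculative decoding algorithm. \emph{NeurIPS}, 2024.
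\end{thebibliography}

\appendix
\section{Proofs}

We first record some moment bounds.

\begin{alemma}\label{lem-mom}
Let $q,q'$ be models with $D_f(q(\cdot|u)\|q'(\cdot|u))\le\kappa$ for all $u$. Draw $b$ tokens $y\sim q(\cdot|x)$ and an independent $\xi\sim\mathrm{Exp}(1)$. Put $S_i=\ln\big(q(y_{\le i}|x)/q'(y_{\le i}|x)\big)$, with $S_0=0$. Then
\[
\E(S_b-\xi)_+\le\frac{b\kappa}2,\qquad
(\E S_b^2)^{1/2}\le\sqrt{b\kappa}+\frac{b\kappa}2,\qquad
\E\max_{0\le i\le b}S_i\le2\sqrt{b\kappa}+\frac{b\kappa}2 .
\]
\end{alemma}

\begin{proof}
For distributions $\ve u,\ve v$ with $\ell_j=\ln(u_j/v_j)$, we have $\KL(\ve u\|\ve v)=\sum_ju_j\phi(\ell_j)$. Taylor's formula gives $\phi(z)\le\max\{1,e^{-z}\}z^2/2$, so $\KL\le D_f/2$. Thus the increments of $S$ have conditional means in $[0,\kappa/2]$ and conditional variances at most $\kappa$. Write $S$ as a martingale plus the sum of these means. The second bound follows from Minkowski's inequality, and the third from Doob's $L^2$ inequality. For the first, $\E e^{-S_b}=1$ gives $\E(S_b-\xi)_+\le\E\phi(S_b)=\E S_b\le b\kappa/2$.
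\end{proof}

\subsection{Proof of Lemma \ref{lem-single}}\label{app-single}

We restate the procedure of \citet{sun} in order to count its calls. Let $q$ be the target, and omit the starting context. For a string $u$, let $S(u)=\ln(q(u)/p(u))$, let $M(u)$ be the maximum of $S$ over the prefixes of $u$, including the empty one, and let $w(u)=e^{S(u)-M(u)}$. Then $w(uj)=\min\{1,w(u)q(j|u)/p(j|u)\}$. Define
\[
g(u,j)=w(u)q(j|u)-p(j|u)w(uj)\ge0,\qquad g(u)=\sum_jg(u,j).
\]
One round drafts all remaining tokens $y\sim p$ and makes one call. It keeps $y$ with probability $w(y)$. Otherwise it scans the proper prefixes $u$ of $y$ from longest to shortest, stopping at $u$ with probability $g(u)/(g(u)+1-w(u))$. On stopping, it keeps $uj$, where $j$ is drawn proportionally to $g(u,j)$.

Given that the draft begins with $u$, the scan passes $u$ without stopping with probability $1-w(u)$. This holds for complete drafts by definition. For shorter $u$ it follows by backward induction, since the scan reaches $u$ with probability $\sum_jp(j|u)(1-w(uj))=g(u)+1-w(u)$. In particular the scan never passes the empty string. Hence the round keeps a whole draft $y$ with probability $p(y)w(y)=q(y)e^{-M(y)}$, and it stops and keeps $uj$ with probability
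\[
p(u)g(u,j)=q(uj)\big(e^{-M(u)}-e^{-M(uj)}\big).
\]
This is the law of a string $Y\sim q$, cut at the first time $S$ exceeds an independent $\mathrm{Exp}(1)$ variable. Given a cut, the rest of $Y$ still follows $q$, so repeating rounds is exact.

Let $M_i$ be the running maximum of $S$ along the whole of $Y$. Cuts occur at new maxima of $S$, so restarting does not change the later increments of $M$. By memorylessness, given $Y$, position $i$ is a cut with probability $1-e^{-(M_i-M_{i-1})}\le M_i-M_{i-1}$. The cost is therefore at most $1+\E M_b$. By Lemma \ref{lem-mom} and $2\sqrt z\le1+z$, this is at most $2+3b\kappa/2$. \qed

\subsection{Proof of Theorem \ref{thm-lower}}\label{app-lower}

\noindent\textbf{Part (i).} Use the vocabulary $\{-1,1\}$, a uniform drafter, and $\delta=\sqrt\kappa/2$. Give every string $x$ an independent uniform sign $\sigma(x)$, and let all targets equal $q(j|x)=(1+\delta\sigma(x)j)/2$. Since $|\ln(1\pm\delta)|\le\sqrt2\,\delta<1$, the drafter is $\kappa$-close. Define
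\[
\mathrm{score}(y)=\sum_{i\le|y|}\big(\sigma(y_{<i})y_i-\delta/2\big).
\]
For fixed $\sigma$ and $L$ tokens drawn from $q$, the score has mean $\delta L/2$ and variance at most $L$. As $\delta^2L\ge64$, Chebyshev's inequality shows that it is at least $\delta L/4$ with probability at least $3/4$. So the decoder's output has score at least $\delta L/4$ with probability at least $1/2$.

Add one last call, on the output. Say a string is \emph{known} if the signs of all its proper prefixes have been revealed, and let $F\ge0$ be the largest score of a known string. Initially $F=0$, and at the end $\E F\ge\delta L/8$.

Consider a call on $y$. If it reveals anything, let $u$ be the shortest prefix of $y$ with unrevealed sign. Then $u$ is known. Given the past, the score along $y$ after $u$ is a random walk with independent steps $X$ uniform on $\{\pm1-\delta/2\}$. We have $\E e^{\delta X}=e^{-\delta^2/2}\cosh\delta\le1$. By the maximal inequality for nonnegative supermartingales, the walk ever rises by $z$ with probability at most $e^{-\delta z}$, so its expected maximal rise is at most $1/\delta$. Every newly known string is a one-token extension of a string on this walk. Thus each call raises $F$ by at most $1+1/\delta\le3/(2\delta)$ in conditional expectation.

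If $R$ is the number of calls, we obtain $\E R+1\ge\delta^2L/12=\kappa L/48$. As $\kappa L\ge256$, this gives $\E R\ge\kappa L/60$ on average over $\sigma$, hence for some $\sigma$.

\medskip
\noindent\textbf{Part (ii).} In the base instance, the drafter and all targets are uniform at every context. Fix $t$ and $y\in[n]^L$. Form a second instance by changing only $q_t(\cdot|y_{<L})$: give $y_L$ probability $e^{-T}/n$, and spread the rest evenly. The divergence from uniform is at most $T^3/n+(n-1)^{-2}$, which is at most $\kappa$ for large $n$. In this instance $\pi(y_L|y_{<L})\le e^{-1}/(n-1)\le1/(2n)$ for $n\ge4$, so $\pi(y)\le n^{-L}/2$.

Consider the event that the output is $y$ and that $t$ is never called on a string beginning with $y_{<L}$. It has the same probability in both instances. By exactness on the second instance, this probability is at most $n^{-L}/2$. Now sum over $y$. On the base instance, each target is called on a string beginning with the first $L-1$ output tokens with probability at least $1/2$. The cost is therefore at least $T/2$. \qed

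\subsection{Proof of Lemma \ref{lem-block}}\label{app-block}

It suffices to treat a block of length $b$, since shorter blocks satisfy the same hypothesis.

\medskip
\noindent\textbf{One probe.} Lemma \ref{lem-mom} for one token gives $m\le\kappa/2$, so a probe is well defined. Let $\ve d'$ be its debt, set to zero if it aborts. Write $\E_0$ for expectation over an ordinary trial of length one at the same context $x$, with debt $\ve d$. Averaging the factor $d_{s'}$ over $s'$ gives $\ad$. Hence, by Lemma \ref{lem-veto},
\begin{equation}\label{eq-probe}
\E\big[\mathbf 1\{\text{no abort}\}e^{-\ve\alpha^\top\ve d'}\big]
=\frac1\kappa\,\E_0\Big[\ad\int_0^1e^{-z\,\ad}dz\Big]
=\frac{\E_0[1-e^{-\ad}]}\kappa=\frac{1-Z(x)}\kappa .
\end{equation}
Assumption \ref{ass} gives $\E_0d_t^3\le\kappa$ for every $t$. By $\E V^2=1/3$ and H\"older's inequality,
\begin{equation}\label{eq-probe2}
\E(d'_t)^2=\frac1{3\kappa}\sum_{s'}\alpha_{s'}\E_0[d_{s'}d_t^2]\le\frac13 .
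\end{equation}

\noindent\textbf{(P1).} An \emph{attempt} is one trial with all its probes. Let $\ve d$ now denote its total debt. Given $y$, the probes are independent of each other and of the rest of the trial. By \eqref{eq-probe}, the probes at a context $u$ contribute the factor
\[
\sum_{k\ge0}(1-\kappa)\kappa^k\left(\frac{1-Z(u)}\kappa\right)^k=\frac{1-\kappa}{Z(u)} .
\]
With Lemma \ref{lem-veto}, this yields
\[
\E\big[\mathbf 1\{y=y',\text{ no abort}\}e^{-\ad}\big]
=\prod_tq_t(y'|x)^{\alpha_t}\prod_{i=1}^b\frac{1-\kappa}{Z(xy'_{<i})}=(1-\kappa)^b\,\pi(y'|x).
\]
The returned candidate is an attempt conditioned on no abort. Conditioning divides this expression by a number that does not depend on $y'$, which proves (P1).

\medskip
\noindent\textbf{(P2).} Let $K=\sum_iK_i$. As $\kappa\le\eta\le1/8$,
\[
\Pr[K\ge1]\le\eta,\qquad\E K\le\frac{8\eta}7,\qquad\E K^2\le\frac{\eta+\eta^2}{(1-\kappa)^2}\le\frac{3\eta}2 .
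\]
Apply \eqref{eq-probe2} conditionally on $y$ and the $K_i$. The probes' total debt to $t$ has mean at most $\E K/\sqrt3\le\eta$, and second moment at most $\E K^2/3\le\eta/2$. By Lemma \ref{lem-mom}, the trial's debt to $t$ has mean at most $\eta/2$ and $L^2$ norm at most $\sqrt\eta+\eta/2$. So one attempt satisfies
\[
\E d_t\le\frac{3\eta}2,\qquad\E d_t^2\le\Big(\sqrt\eta+\frac\eta2+\sqrt{\eta/2}\Big)^2\le4\eta .
\]
An attempt aborts with probability at most $\eta$. Conditioning on no abort therefore multiplies these bounds by at most $8/7$, which gives $a=2\eta$ and $v=5\eta$.

\medskip
\noindent\textbf{(P3).} An attempt costs at most $cb+c_0+1+2\E K\le cb+c_0+2$. The expected number of attempts is at most $1/(1-\eta)$, and Wald's identity concludes. \qed

\subsection{Proof of Theorem \ref{thm-audit}}\label{app-audit}

\noindent\textbf{An equivalent process.} Consider an audit or a final check, and let $\ve s_i$ be the reduction it applies to $\ve r_i$. Given the past, entry $i$ is vetoed with probability $1-\exp(-\ve\alpha^\top\ve s_i)$, independently of the other entries. For a final check this is the definition. In an audit, the pairs $(t,U)$ form a Poisson process on $[T]\times[0,\lambda]$ with intensity $\alpha_t\,dU$. The entries own disjoint regions of this space, of measures $\ve\alpha^\top\ve s_i$, and the claim follows.

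By memorylessness, the stack has the same law in the following process. Each candidate receives an independent threshold $\tau\sim\mathrm{Exp}(1)$, and is vetoed when the sum of the amounts $\ve\alpha^\top\ve s_i$ applied to it first exceeds $\tau$. Call a candidate \emph{sound} if $\tau\ge\ad$. A sound candidate is never vetoed, and a final check succeeds only if all candidates in the stack are sound. By Jensen's inequality and (P2), a new candidate is sound with conditional probability at least $e^{-a}$.

Fix an integer $J$. Over the first $J$ rounds, let $R$ be the number of candidates pushed and $R'$ the number of blanks pushed. Let $W$ be the number of \emph{lost} entries, meaning those popped from strictly above the lowest vetoed entry. Every sound candidate and every blank is either lost or still in the stack. Hence
\begin{equation}\label{eq-count}
e^{-a}\,\E R\le N+\E W,\qquad R'\le D+W .
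\end{equation}

\noindent\textbf{Backlog.} Let $B_t^{(j)}=\sum_ir_{it}$ at the end of round $j$. It is zero for $j=0$ and after termination. Let $\ve d$ be the debt pushed in round $j$, or zero if no candidate is pushed. An audit removes $\lambda$ units of the backlog, or all of it if there is less. Pops and final checks only reduce it further. So $B_t^{(j)}\le(B_t^{(j-1)}+d_t-\lambda)_+$, which implies
\[
\big(B_t^{(j)}\big)^2+2\lambda B_t^{(j)}\le\big(B_t^{(j-1)}+d_t\big)^2 .
\]
By (P2), the right side has expectation at most
\[
\E\big(B_t^{(j-1)}\big)^2+2a\,\E B_t^{(j-1)}+v\Pr[\text{round $j$ pushes a candidate}].
\]
Summing over $j\le J$ gives $2(\lambda-a)\sum_{j\le J}\E B_t^{(j)}\le v\,\E R$. That is,
\begin{equation}\label{eq-backlog}
\sum_{j\le J}\E B_t^{(j)}\le\theta\,\E R\qquad\text{for every }t.
\end{equation}

\noindent\textbf{Lost entries.} When the stack has $k$ entries, define
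\[
\Phi=\sum_{i\le k}(k-i)\,\ve\alpha^\top\ve r_i\ \ge0 .
\]
Initially $\Phi=0$. The push in round $j$ raises $\Phi$ by $\sum_t\alpha_tB_t^{(j-1)}$. Pops cannot raise it. The reductions in an audit or a final check lower it by $\sum_i(k-i)\ve\alpha^\top\ve s_i$. This last quantity bounds the conditional expected number of entries lost in that step, because entry $i$ is vetoed with probability at most $\ve\alpha^\top\ve s_i$ and has $k-i$ entries above it. The total decrease of $\Phi$ is at most its total increase, so \eqref{eq-backlog} gives $\E W\le\theta\,\E R$.

Since $R\le J$, we may rearrange \eqref{eq-count} to obtain
\begin{equation}\label{eq-final}
\E R\le\bar R,\qquad\E W\le\theta\bar R,\qquad\E R'\le D+\theta\bar R .
\end{equation}
Let $J\to\infty$. By monotone convergence, \eqref{eq-final} holds for the whole run. In particular the algorithm terminates almost surely.

\medskip
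\noindent\textbf{Exactness.} Generate the candidates in advance, as a tree. The root holds an i.i.d.\ list of candidates for the first block, with their thresholds. Each candidate for a block other than the last holds its own i.i.d.\ list of candidates to be pushed on top of it. The algorithm reads each list in order.

A sound candidate with only sound candidates below it is never popped, and at termination all candidates in the stack are sound. So the first output block comes from the first sound candidate in the root's list. The second comes from the first sound candidate in that candidate's list, and so on. By (P1), the first sound candidate in a list at context $x$ has a block with law $\pi(\cdot|x)$. Hence the output has law $\pi$.

\medskip
\noindent\textbf{Cost.} Proposals cost at most $\Gamma\,\E R$, and audits cost $\lambda\,\E(R+R')$. A failed final check vetoes a candidate and therefore pops all $D$ blanks. So there are at most $R'/D$ final checks, and for $D=T$ they use at most $R'$ calls. By \eqref{eq-final} and $\theta<1$, the total is at most
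\[
(\Gamma+\lambda)\bar R+(\lambda+1)(T+\theta\bar R)\le(\Gamma+2\lambda+1)\bar R+(\lambda+1)T .
\]

\noindent\textbf{The mentored variant.} Run it with the same randomness as the exact algorithm with the same $D$. The outputs agree unless the first final check fails, in which case $W\ge D$. By Markov's inequality this has probability at most $\theta\bar R/D$, which bounds the total variation distance. The run of the variant is an initial part of the exact run and contains no final check. Its cost is therefore at most $(\Gamma+\lambda)\bar R+\lambda(D+\theta\bar R)\le(\Gamma+2\lambda)\bar R+\lambda D$. \qed

\end{document}
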